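# Conditional density estimation at any temperature: exact rates for random fields and an equivalence with classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification-based density estimators adapt to factorizable and compositional structure. Their guarantees, however, carry constants exponential in the dimension $d$ of the response, and they require the normalizing constant to share the structure. For conditional random fields with smooth or compositional factors, we determine the minimax Kullback–Leibler and Hellinger rates jointly in the sample size $n$, the dimension $d$ and the strength of dependence. The graph is unknown and no mixing is assumed. The answer has a threshold. With $\beta$-smooth factors of $d^\star$ variables, dependence costs nothing if $d^\star<2\beta+2$. If $d^\star>2\beta+2$, strong dependence slows the risk per coordinate from $n^{-2\beta/(2\beta+d^\star)}$ to $n^{-\beta/(d^\star-1)}$. We also treat arbitrary bounded classes of energies. In the worst case, and up to logarithms, estimation on any response space is exactly as hard as deciding which of two responses is real.

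## 1 Introduction

Conditional density estimation asks for the whole law of a response $Y$ given covariates $X$. In imaging, language and spatial statistics the response has many coordinates, so estimation requires structure. A standard structure is the conditional random field (Lafferty et al., 2001),
$$p_0(y|x)=\frac1{\mathsf Z(x)}\exp\Big\{\sum_j f_j(x,y)\Big\},$$
where each factor involves only a few coordinates.

Dai, Fan, Gu and Mukherjee (2025) estimate a conditional density by training a network to separate real responses from uniform fake ones. This is a form of noise-contrastive estimation (Gutmann and Hyvärinen, 2012). Up to logarithms, they obtain squared error $n^{-2\beta/(2\beta+d^\star)}$ for products of $\beta$-smooth factors of $d^\star$ variables, and an analogous rate for compositions. Related rates appear in Vandermeulen et al. (2024), Kwon et al. (2025) and Lang et al. (2026).

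Two obstacles arise when the response dimension $d$ grows. First, the constant of Dai et al. is polynomial in $\sup(p_0\vee1/p_0)$, which is exponential in $d$ even for independent coordinates. Fixed noise distributions do suffer such losses (Lee et al., 2023). Second, their network must approximate the normalized log-density, although $\mathsf Z(x)$ can depend on all the covariates.

Results for growing $d$ include Devroye et al. (2020), Daskalakis et al. (2025) and Kumar and Deb (2026), who study parametric fields without covariates. The general theories of Baraud et al. (2017) and Bilodeau et al. (2023) use the complexity of the *normalized* densities, which is the unknown quantity here. Covering each factor in sup norm shows only that about $d^{1+d^\star/\beta}$ observations suffice.

### 1.1 Our contribution

1. **Exact rates.** Theorems 4 and 5 give the minimax risk for factorizable and compositional fields at every level of dependence. The bounds match up to constants, apart from one logarithm at a boundary value of the smoothness. With unrestricted dependence, the sample size needed for a small fixed error in the factorizable model is of order
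$$d^{\,1+d^\star/(2\beta)}\ \vee\ d^{\,(d^\star-1)/\beta}.$$

2. **A statistical phase transition.** Consider an Ising ferromagnet whose external fields are $\beta$-smooth functions of $k>2\beta$ covariates. The required sample size is $d^{1+k/(2\beta)}$ in the disordered phase and $d^{k/\beta}$ in the ordered phase (Corollary 6).

3. **The normalizing constant is free.** For every energy class, the Hellinger risk is controlled by covering numbers of the *unnormalized* energies on $n$ points (Theorem 1). Consequently, two-point response spaces are the hardest, up to logarithms (Theorem 2). No estimator that returns a member of the model can have this guarantee.

The reason for the first two results is that one covariate can enter many factors. When the responses are strongly correlated, small errors in those factors add linearly rather than in quadrature. Detail that is invisible in any single factor then changes the joint law.

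Our results concern sample size. We do not claim polynomial running time.

**Organization.** Section 2 describes the setup and two estimators. Section 3 gives their general guarantees, and Section 4 gives the exact rates. Proofs are in the Appendix.

**Notation.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants $c,C>0$ may change between lines. Throughout, $n\ge3$.

## 2 Energy-Based Conditional Density Estimation

### 2.1 Setup

We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$. The law $\mu$ of $X$ is arbitrary and unknown. Given $X=x$, the response has density $p_0(\cdot|x)$ with respect to a known probability kernel $\rho(dy|x)$, called the reference.

An *energy* is a bounded measurable function $f(x,y)$. It defines
$$p_f(y|x)=e^{f(x,y)}/\mathsf Z_f(x),\qquad \mathsf Z_f(x)=\int e^{f(x,y)}\rho(dy|x),$$
and $P_f(\cdot|x)$ denotes the corresponding law. With $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, the risks are
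$$\mathsf R_{H}(p_0,\hat p)=\int H^2\big(p_0(\cdot|x),\hat p(\cdot|x)\big)\,\mu(dx),\qquad \mathsf R_{KL}(p_0,\hat p)=\int \mathrm{KL}\big(p_0(\cdot|x)\,\|\,\hat p(\cdot|x)\big)\,\mu(dx).$$
They satisfy $\mathsf R_H\le 2\wedge\mathsf R_{KL}$.

### 2.2 Background

Suppose one of $y,y'$ is drawn from $P_f(\cdot|x)$ and the other from the reference, in random order. The log-odds that $y$ is the real response equal the *contrast*
$$\partial f(x,y,y')=f(x,y)-f(x,y').$$
The normalizing constant cancels, as in the ranking method of Ma and Collins (2018).

For an energy class $\mathcal F$, let $\partial\mathcal F$ be its class of contrasts. Let $N(\epsilon,n)$ be the largest $\epsilon$-covering number of $\partial\mathcal F$ in the maximum norm on $n$ triples $(x,y,y')$. We take $\mathcal F$ countable to avoid questions of measurability.

### 2.3 Our Method

The first estimator applies to any class. It groups energies that agree on half of the data, as Rakhlin et al. (2017) do in regression. For densities this is insufficient. An energy can agree with the truth at every observed point and still put almost all its mass elsewhere.

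Step 2 is the new ingredient. It selects an energy that agrees with the rest of its group *on its own fake responses*. Step 3 uses the Soft-Bayes rule of Orseau et al. (2017).

**Algorithm 1.** The inputs are $\mathcal F$ and $\epsilon>0$. Fix $y^\circ$ and replace each $f$ by $f(x,y)-f(x,y^\circ)$, which leaves $p_f$ unchanged. Put $n_1=\lfloor n/2\rfloor$ and $(X_i',Y_i')=(X_{n_1+i},Y_{n_1+i})$.

1. In the maximum norm on $(X_i,Y_i)_{i\le n_1}$, greedily select a maximal subset of $\mathcal F$ with pairwise distances greater than $2\epsilon$. Assign each energy to the first selected element within $2\epsilon$. This gives at most $N(\epsilon,n)$ cells, each of diameter at most $4\epsilon$.
2. For $f$ in a cell $V$, set
$$\operatorname{rad}(f)=\sup_{g\in V}\frac1{n_1}\sum_{i\le n_1}P_f\big(|g-f|>6\epsilon\,\big|\,X_i'\big).$$
Choose $f_V\in V$ minimizing $\operatorname{rad}$ to within $1/n_1$.
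3. Start from uniform weights $w_{1,V}$. For $i=1,\dots,n_1$, set
$$q_i=\sum_Vw_{i,V}\,p_{f_V}(\cdot|X_i'),\qquad w_{i+1,V}=w_{i,V}\,\frac{q_i(Y_i')+p_{f_V}(Y_i'|X_i')}{2q_i(Y_i')}.$$
4. Let $q_i[x]$ be the density $q_i$ obtained by rerunning Steps 2 and 3 with $X_i'$ replaced by $x$. Output $\hat p(\cdot|x)=n_1^{-1}\sum_iq_i[x]$.

The second estimator exploits energies that are sums. It yields Kullback–Leibler bounds without logarithmic losses.

Let $\mathcal A$ be a finite set. Each $a\in\mathcal A$ specifies a base energy $f_a$ and a finite list of finite *dictionaries* $\mathcal D$. The functions in $\mathcal D$ are bounded in absolute value by $b_{\mathcal D}>0$. Summing over this list, define
$$\mathcal G_a=f_a+\sum_{\mathcal D}\operatorname{conv}(\mathcal D),\qquad W_a=\sum_{\mathcal D}b_{\mathcal D}\sqrt{\log|\mathcal D|}.$$

**Algorithm 2.** For each $a$, put uniform weights on each of its dictionaries. For $i=1,\dots,n$:

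1. Let $g_{a,i}$ be $f_a$ plus the sum of the weighted averages of its dictionaries.
2. Let $\hat p_i$ be the mixture of the $p_{g_{a,i}}$ with weights proportional to $\prod_{j<i}p_{g_{a,j}}(Y_j|X_j)$.
3. For each $a$, draw a fake response $\tilde Y_{a,i}\sim P_{g_{a,i}}(\cdot|X_i)$. Multiply the weight of each $u\in\mathcal D$ by $\exp\{\eta_{\mathcal D}\,\partial u(X_i,Y_i,\tilde Y_{a,i})\}$, where $\eta_{\mathcal D}=\sqrt{\log|\mathcal D|/(2nb_{\mathcal D}^2)}$, and renormalize.

Output $\hat p=n^{-1}\sum_i\hat p_i$.

This adapts the chaining forecaster of Gaillard and Gerchinovitz (2015), using real-versus-fake contrasts as gradients. The final averaging is as in Yang and Barron (1999).

## 3 Theory

All constants in this section are universal.

**Theorem 1 (Unnormalized energies suffice).** For every $\mathcal F$, $\rho$, $\mu$, $p_0$, and every $\epsilon$ with $N(\epsilon,n)<\infty$, Algorithm 1 satisfies
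$$\mathbb E\,\mathsf R_H(p_0,\hat p)\le C\Big\{\inf_{f\in\mathcal F}\mathsf R_H(p_0,p_f)+\epsilon^2+\frac{1+\log N(\epsilon,n)}n\Big\}.$$

This has the form of a regression bound for the energies. Neither the size of the response space nor the complexity of the functions $\mathsf Z_f$ appears.

**Remark 1.** Theorem 1 does not follow from entropy bounds for normalized densities, and no risk minimizer over $\{p_f\}$ satisfies it. The following example adapts one of Daniely and Shalev-Shwartz (2014).

Let $x\in\{1,\dots,4n\}$. Let $\rho$ be uniform on the set $\mathcal Y$ of all subsets of size $2n$, and put
$$f_A(x,y)=\log|\mathcal Y|\cdot\mathbf 1\{y=A,\ x\in A\},\qquad A\in\mathcal Y.$$
These energies have disjoint supports. Hence $N(\epsilon,n)\le2n+1$, and Theorem 1 gives risk $O(\log n/n)$.

On the other hand, $P_{f_A}(\cdot|x)$ equals $\rho$ for $x\notin A$ and is at Hellinger distance at least $c$ from $\rho$ for $x\in A$. The normalized class therefore has entropy at least $cn$ on $n$ covariates. Now take $A$ uniformly at random and $\mu$ uniform on $A^c$. Given the data, every point lies in $A^c$ with probability at least $1/3$. So every estimator of the form $p_{f_{\hat A}}$ has risk at least $c$.

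For the converse, allow the reference to depend on an additional integer covariate that the energies ignore. Define
$$\mathfrak M_n(\mathcal F)=\sup_\rho\ \inf_{\hat p}\ \sup_{\mu,\,f\in\mathcal F}\mathbb E\,\mathsf R_H(p_f,\hat p).$$
Let $\mathfrak M_n^{(2)}(\mathcal F)$ be the same quantity when every $\rho(\cdot|x)$ is supported on at most two points. This restricted problem is binary classification with log-odds $\partial f$ plus a known offset.

**Theorem 2 (Equivalence with classification).** If $B\ge2$ and $|\partial f|\le B$ for all $f\in\mathcal F$, then
$$\mathfrak M_n^{(2)}(\mathcal F)\le\mathfrak M_n(\mathcal F)\le C\log^4(nB)\,\big\{\mathfrak M_n^{(2)}(\mathcal F)+n^{-1}\big\}.$$

The density ratio may be as large as $e^B$, so it enters only through an iterated logarithm.

**Proposition 3.** For every $\rho$, $\mu$ and $p_0$, Algorithm 2 satisfies
$$\mathbb E\,\mathsf R_{KL}(p_0,\hat p)\le\min_{a\in\mathcal A}\Big\{\inf_{g\in\mathcal G_a}\mathsf R_{KL}(p_0,p_g)+\frac{3W_a}{\sqrt n}\Big\}+\frac{\log|\mathcal A|}n .$$

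**Remark 2.** At each $x$, both outputs are finite mixtures of laws $P_g(\cdot|x)$. An exact sampler for these laws therefore gives a simulator with the same risk. Efficient sampling cannot be expected at all temperatures (Risteski and Vuong, 2026).

## 4 Examples and Convergence Rates

Let $x\in[0,1]^{d_x}$ and $y\in[0,1]^d$, and let $\rho$ be Lebesgue measure. A function is *$(\beta,C_0)$-smooth* if its Hölder norm of order $\beta$, including the sup norm, is at most $C_0$.

**Condition 1 (Local interactions).** We have $p_0=p_f$ with $f=\sum_{j\le m}f_j$. The factor $f_j$ depends on $y$ only through a nonempty set $J_j$ of coordinates. Each response coordinate lies in at most $\Delta$ of these sets.

Thus $m\le\Delta d$. A covariate may enter any number of factors.

**Condition 2 (Dependence at most $\lambda$).** Whenever $F(y)$ changes by at most $1$ as one coordinate changes,
$$\log\mathbb E\big[e^{t\{F(Y)-\mathbb E[F(Y)|X=x]\}}\,\big|\,X=x\big]\le\lambda d\,t^2\qquad\text{for all }x\text{ and }t .$$

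We take $1\le\lambda\le d$. Independent coordinates satisfy the condition with $\lambda=1$, and Dobrushin's condition gives $\lambda=O(1)$ (Külske, 2003). By Hoeffding's lemma, **$\lambda=d$ imposes no restriction**.

The cost of dependence will be
$$\psi_n(\alpha,\lambda)=(\lambda\wedge n^\alpha)^{\frac{1-2\alpha}{1+2\alpha}}\;n^{-\frac{2\alpha}{2\alpha+1}}.$$
For $\alpha<1/2$, it increases from $n^{-2\alpha/(2\alpha+1)}$ to $n^{-\alpha}$ as $\lambda$ grows.

Write $\mathfrak M_{KL}$ and $\mathfrak M_H$ for the minimax expected risks over all $\mu$ and all $p_0$ in the class under discussion. Below, $\Delta\ge10$, and $C_0$ is sufficiently large in terms of the structural parameters. These two requirements are used only for lower bounds. Constants depend on $\Delta$, $C_0$ and the structural parameters, but never on $n,d,d_x$ or $\lambda$.

### 4.1 Low-dimensional factorizable structure

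**Theorem 4.** Let $\beta>0$, $d^\star\ge2$, $d_x\ge d^\star-1$ and $\log(d_x+d)\le n^{d^\star/(2\beta+d^\star)}$. Consider all $p_0$ satisfying Conditions 1 and 2 whose factors are $(\beta,C_0)$-smooth functions of at most $d^\star$ coordinates of $(x,y)$. Put
$$r_n=n^{-\frac{2\beta}{2\beta+d^\star}}+\psi_n\Big(\frac\beta{d^\star-1},\lambda\Big).$$
If $d^\star\ne2\beta+2$, then
$$\mathfrak M_{KL}\asymp d\,r_n,\qquad \mathfrak M_H\asymp1\wedge d\,r_n .$$
If $d^\star=2\beta+2$, the same holds with an extra factor $\log n$ in the upper bounds. Algorithm 2 attains the upper bounds without knowing $\mu$, $\lambda$ or the coordinates entering each factor.

The first term of $r_n$ is the fixed-dimensional rate of Dai et al. Its exponential constant is replaced by the factor $d$. This term dominates for every $\lambda$ exactly when $d^\star\le2\beta+2$.

The second term involves $d^\star-1$ for two reasons. Every factor uses at least one response coordinate, and rapid oscillation in a response coordinate averages out at every temperature (Lemma B.1).

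### 4.2 Low-dimensional compositional structures

We use the hierarchical composition model of Kohler and Langer (2021). Fix a finite set $\mathcal O\subset[1,\infty)\times\mathbb N$. Compositions of height $0$ are the coordinates of $(x,y)$. A composition of height at most $l$ is a coordinate or a function $g(h_1,\dots,h_t)$. Here each $h_i$ has height at most $l-1$, and $g$ is $(\beta,C_0)$-smooth on $\mathbb R^t$ for some $(\beta,t)\in\mathcal O$. Put $\alpha^\star=\min_{\mathcal O}\beta/t$.

**Theorem 5.** Let $l\ge2$, $d_x\ge\max_{\mathcal O}t\ge2$ and $\log(d_x+d)\le n^{1/(2\alpha^\star+1)}$. Consider all $p_0$ satisfying Conditions 1 and 2 whose factors are compositions of height at most $l$, with $J_j$ containing the response coordinates used in $f_j$. Put
$$r_n=n^{-\frac{2\alpha^\star}{2\alpha^\star+1}}+\psi_n(\alpha^\star,\lambda).$$
If $\alpha^\star\ne1/2$, then $\mathfrak M_{KL}\asymp d\,r_n$ and $\mathfrak M_H\asymp1\wedge d\,r_n$. If $\alpha^\star=1/2$, the upper bounds have an extra factor $\log n$. Algorithm 2 attains the upper bounds without knowing $\mu$, $\lambda$ or the composition trees.

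For $\alpha^\star<1/2$ and $\lambda\ge n^{\alpha^\star}$, the risk per coordinate is $n^{-\alpha^\star}$. In regression, this exponent is associated with misspecification (Rakhlin et al., 2017). Here it is minimax in a correctly specified model.

### 4.3 The Ising transition

The effect is present even when the graph and couplings are known. Fix a graph on $d$ vertices with degrees at most $\Delta$, and fix $K\ge0$. For $y\in\{\pm1\}^d$ and $x\in[0,1]^k$, let
$$p_0(y|x)\propto\exp\Big\{K\sum_{i\sim j}y_iy_j+\sum_ig_i(x)y_i\Big\},$$
where the unknown fields $g_i$ are $(\beta,C_0)$-smooth. Let $\chi=d^{-1}\operatorname{Var}(\sum_iY_i)$ be the susceptibility at zero field.

**Corollary 6.** Let $k>2\beta$. Then
$$\mathfrak M_H\asymp\begin{cases}1\wedge d\,n^{-\frac{2\beta}{2\beta+k}}&\text{if }\chi\lesssim1,\\[3pt] 1\wedge d^{\frac{2k}{2\beta+k}}\,n^{-\frac{2\beta}{2\beta+k}}&\text{if }\chi\gtrsim d.\end{cases}$$
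The constants also depend on $K$ and on the constants in the bounds on $\chi$.

On large boxes of the square lattice, these are the classical regimes $K<K_c$ and $K>K_c$, where $K_c=\frac12\log(1+\sqrt2)$. We do not determine the rate at $K_c$.

## Appendix A: Proofs for General Energy Classes

### A.1 Proof of Theorem 1

**Lemma A.1.** Fix $x$, energies $f,g$ and $\gamma>0$. Let $E=\{y:|f-g|>\gamma\}$. Then
$$H^2(p_f,p_g)\le\gamma^2+2P_f(E)+2P_g(E).$$

*Proof.* Put $a=p_f(y)p_g(y')$ and $b=p_g(y)p_f(y')$. Then $u=\log(a/b)=\partial f-\partial g$ contains no normalizing constant, and $\sqrt{ab}=\frac{a+b}2\operatorname{sech}(u/2)$. Integrating and using the symmetry in $(y,y')$ gives
$$\Big(\int\sqrt{p_fp_g}\Big)^2=\mathbb E_{P_f\otimes P_g}\operatorname{sech}(u/2).$$
Therefore $H^2\le2\,\mathbb E\{1-\operatorname{sech}(u/2)\}\le2\,\mathbb E(1\wedge u^2/8)$. Finally, $|u|\le2\gamma$ unless $y\in E$ or $y'\in E$. ∎

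Fix $f^*\in\mathcal F$. Let $V$ be its cell, $\nu$ the empirical law of the $X_i'$, and $N=N(\epsilon,n)$. Since $f(x,y)=\partial f(x,y,y^\circ)$, the class $\mathcal F$ has an $\epsilon$-cover of size $N$ on any $n$ points.

**Step 1. Agreement under the truth.** Let $r\ge1$. Suppose some $g\in\mathcal F$ is within $4\epsilon$ of $f^*$ on the first half-sample, but more than $6\epsilon$ away at $r$ points of the second.

Fix an $\epsilon$-cover on the pooled points. Some vector of this cover differs from $f^*$ by more than $5\epsilon$ at $r$ or more points, and all such points lie in the second half. Swap the $i$th observations of the two halves independently with probability $1/2$. For a fixed vector, the event then has probability at most $2^{-r}$. So the supposition has probability at most $N2^{-r}$.

Summing these tail probabilities, the maximum over $g\in V$ of the number of such disagreements has expectation at most $2+\log_2N$. Conditional Jensen's inequality over the $Y_i'$ gives
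$$\mathbb E\xi\le\frac{2+\log_2N}{n_1},\qquad\text{where }\xi=\sup_{g\in V}\int P_0(|g-f^*|>6\epsilon\,|\,x)\,\nu(dx)$$
and $P_0(\cdot|x)$ is the true conditional law.

**Step 2. The selected energy is accurate.** Put $\zeta=\int H^2(p_0,p_{f^*})\,d\nu$, so that $\mathbb E\zeta=\mathsf R_H(p_0,p_{f^*})$. Any two laws satisfy $Q(E)\le2P(E)+2H^2(P,Q)$. Hence
$$\operatorname{rad}(f^*)\le2\xi+2\zeta,\qquad\operatorname{rad}(f_V)\le\operatorname{rad}(f^*)+1/n_1.$$
Both $f^*$ and $f_V$ belong to $V$. Lemma A.1 therefore gives
$$\int H^2(p_{f^*},p_{f_V})\,d\nu\le36\epsilon^2+2\operatorname{rad}(f^*)+2\operatorname{rad}(f_V).$$
By the triangle inequality,
$$\mathbb E\int H^2(p_0,p_{f_V})\,d\nu\lesssim\mathsf R_H(p_0,p_{f^*})+\epsilon^2+\frac{1+\log N}n.\tag{1}$$

**Step 3. Aggregation.** For positive densities $p,q$, put $s=(p-q)/(p+q)$ and $\mathsf T=\int(p-q)s\ge H^2(p,q)$. Then $\int ps=\mathsf T/2$ and $\int ps^2\le\mathsf T$. Also
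$$|p_0-p|\le(\sqrt{p_0}-\sqrt p)^2+2\sqrt p\,|\sqrt{p_0}-\sqrt p|.$$
Since $|s|\le1$, the Cauchy–Schwarz inequality gives
$$\int p_0s\ge\frac{\mathsf T}2-H^2(p_0,p)-2H(p_0,p)\sqrt{\mathsf T}\ge\frac{H^2(p,q)}4-5H^2(p_0,p).\tag{2}$$

Take $p=p_{f_V}(\cdot|X_i')$ and $q=q_i$, and call the resulting function $s_i$. The weights always sum to one, and $\log z\ge1-1/z$. Hence
$$\sum_is_i(Y_i')\le\log\frac{w_{n_1+1,V}}{w_{1,V}}\le\log N.$$
Condition on the first half-sample, all the $X_j'$, and the $Y_j'$ with $j<i$. Then $s_i$ is fixed and $Y_i'$ has density $p_0(\cdot|X_i')$. By (2) and the triangle inequality,
$$\frac1{n_1}\sum_i\mathbb E\,H^2\big(p_0(\cdot|X_i'),q_i\big)\le42\,\mathbb E\int H^2(p_0,p_{f_V})\,d\nu+\frac{8\log N}{n_1}.\tag{3}$$

**Step 4. Conclusion.** The variable $X_i'$ has law $\mu$ and is independent of the other arguments of $q_i$. So the $i$th expectation on the left of (3) equals $\mathbb E\int H^2(p_0(\cdot|x),q_i[x])\,\mu(dx)$. Convexity of $H^2$, together with (1) and (3), proves the theorem. ∎

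### A.2 Proof of Theorem 2

The first inequality is immediate. For the second, put $L_n=\log(nB)$ and $\epsilon^2=C_1(\mathfrak M_n^{(2)}+1/n)$, with $C_1$ large. We may assume $\epsilon\le1$.

Suppose $\partial\mathcal F$ $\epsilon$-shatters $D$ triples, where $D\ge CL_n$. That is, there are levels $t_b$ and energies $f_\omega$, indexed by $\omega\in\{\pm1\}^D$, such that
$$\omega_b\{\partial f_\omega(x_b,y_b,y_b')-t_b\}\ge\epsilon\qquad\text{for all }b\le D .$$
At the covariate $(x_b,b)$, use the reference on $\{y_b,y_b'\}$ with odds $e^{-t_b}$. At all other covariates use a point mass. Let $P_{\omega,b}$ be the resulting two-point laws, and put $h^2(\omega,\omega')=D^{-1}\sum_bH^2(P_{\omega,b},P_{\omega',b})$.

Each differing sign contributes at least $c\epsilon^2/D$ to $h^2$. The Gilbert–Varshamov bound therefore gives a $c\epsilon$-separated set of size at least $e^{D/8}$. Repeatedly pass to a maximal subset with twice the separation. After $O(L_n)$ steps, one point remains. So for some $r\in[c\epsilon,\sqrt2]$ there is an $r$-separated set $\Omega$, contained in a ball of radius $2r$, with $\log|\Omega|\ge cD/L_n$.

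Mix the laws at the centre of this ball with a fair coin, giving the coin weight $r^2/2$. Call the results $\bar P_b$. We use the inequality
$$\mathrm{KL}(P\|Q)\le(2+\log\|dP/dQ\|_\infty)\,H^2(P,Q)$$
of Birgé and Massart (1998). It gives $D^{-1}\sum_b\mathrm{KL}(P_{\omega,b}\|\bar P_b)\lesssim r^2L_n$ for $\omega\in\Omega$.

Let $\mu$ put mass $w/D$ on each $(x_b,b)$ and the remaining mass on one other covariate. Choose $w=1\wedge c'D/(nr^2L_n^2)$ with $c'$ small. The mutual information between a uniform $\omega\in\Omega$ and the sample is then at most $\frac14\log|\Omega|$. Fano's inequality gives
$$\mathfrak M_n^{(2)}\gtrsim wr^2\gtrsim\epsilon^2\wedge\frac D{nL_n^2}.$$
For large $C_1$, this forces $D\lesssim nL_n^2\epsilon^2$. That bound is trivial when $D<CL_n$, so it holds for the fat-shattering dimension $\mathrm{fat}_\epsilon(\partial\mathcal F)$.

By Alon et al. (1997) (see Anthony and Bartlett, 1999, Theorem 12.8),
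$$\log N(4\epsilon,n)\lesssim\{1+\mathrm{fat}_\epsilon(\partial\mathcal F)\}\log^2(nB/\epsilon).$$
Theorem 1 now gives $\mathfrak M_n\lesssim L_n^4\epsilon^2$. ∎

### A.3 Proof of Proposition 3

Fix $a$ and $g\in\mathcal G_a$, and write $g_i=g_{a,i}$. The mixture weights telescope, so
$$\prod_i\hat p_i(Y_i|X_i)\ge|\mathcal A|^{-1}\prod_ip_{g_i}(Y_i|X_i).$$
Jensen's inequality gives $\log\{\mathsf Z_g(x)/\mathsf Z_{g_i}(x)\}\ge\int(g-g_i)\,dP_{g_i}(\cdot|x)$. Consequently,
$$\mathbb E\log\frac{p_g(Y_i|X_i)}{p_{g_i}(Y_i|X_i)}\le\mathbb E\,\partial(g-g_i)(X_i,Y_i,\tilde Y_{a,i}).$$

Summed over $i$, the right side is an expected sum of regrets, one for each dictionary. For any gains in $[-2b,2b]$, exponential weights with step $\eta$ has regret at most $\log|\mathcal D|/\eta+2\eta nb^2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The total is therefore at most $\sqrt{8n}\,W_a$.

Since $\hat p_i$ is independent of $(X_i,Y_i)$, we obtain
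$$\sum_i\mathbb E\,\mathsf R_{KL}(p_0,\hat p_i)\le n\,\mathsf R_{KL}(p_0,p_g)+\sqrt{8n}\,W_a+\log|\mathcal A|.$$
Convexity of the divergence finishes the proof. ∎

## Appendix B: Proofs for Random Fields

### B.1 Preliminaries

We use the Kolmogorov–Tikhomirov bound: the $(\beta,C_0)$-smooth functions on a fixed $t$-dimensional cube have sup-norm $\delta$-nets of log-size $O(\delta^{-t/\beta})$.

For $\alpha>0$, put $\bar\lambda=\lambda\wedge n^\alpha$ and $\epsilon_*=(\bar\lambda^2n)^{-\alpha/(2\alpha+1)}$. Direct calculation gives $n^{-\alpha}\le\epsilon_*\le n^{-\alpha/(2\alpha+1)}$ and
$$\psi_n(\alpha,\lambda)=\bar\lambda\epsilon_*^2=\lambda\epsilon_*^2\wedge\epsilon_*=n^{-1/2}\epsilon_*^{1-1/(2\alpha)}.\tag{4}$$

The next lemma shows that dependence amplifies only the conditional means of the errors.

**Lemma B.1.** Assume Conditions 1 and 2 with $|J_j|\le C$, and fix $x$. Let $U=\sum_ju_j(y_{J_j})$, where $|u_j|\le\delta$ and $|\mathbb E[u_j\,|\,Y_{J_j^c}]|\le e$ under $P_f(\cdot|x)$. Then
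$$\mathrm{KL}(p_f\|p_{f+U})\lesssim d\,\{\delta^2+(\lambda e^2\wedge e)\}.$$

*Proof.* The divergence equals $\log\mathbb E\exp(U-\mathbb EU)$. Put $w_j=\mathbb E[u_j|Y_{J_j^c}]$ and $v_j=u_j-w_j$. Both depend only on coordinates of factors that meet $J_j$.

Call $j$ and $j'$ adjacent if some factor meets both $J_j$ and $J_{j'}$. This graph has bounded degree, so it has a proper colouring with boundedly many colours. For distinct $j,j'$ in one colour class $I$, the function $v_{j'}$ does not depend on $Y_{J_j}$. Conditioning on $Y_{J_j^c}$ and applying Hoeffding's lemma, one $j$ at a time, gives
$$\log\mathbb E\exp\Big(t\sum_{j\in I}v_j\Big)\le|I|\,t^2\delta^2/2.$$

The sum $U'=\sum_jw_j$ changes by $O(e)$ when one coordinate changes, and $|U'|\le me$. For bounded $t$, Condition 2 and this uniform bound give
$$\log\mathbb E\exp\{t(U'-\mathbb EU')\}\lesssim d(\lambda e^2\wedge e).$$
Combine $U'$ and the colour classes by Hölder's inequality. ∎

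### B.2 Upper bound in Theorem 5

Write $\alpha=\alpha^\star$, $\delta=n^{-\alpha/(2\alpha+1)}$ and $\delta_\ell=2^{-\ell}\delta$. An *architecture* is a composition tree together with a choice of coordinates at its leaves. There are at most $C(d_x+d)^C$ architectures. All components are Lipschitz with bounded inputs. So the compositions with a given architecture have $\delta_\ell$-nets $\mathcal N_\ell$ with $\log|\mathcal N_\ell|\lesssim\delta_\ell^{-1/\alpha}$.

An index $a$ specifies $m\le\Delta d$ architectures, one element of $\mathcal N_0$ for each, and an integer $0\le L\le\lceil\log_2n\rceil$. The base energy is the sum of the chosen elements. Thus $\log|\mathcal A|\lesssim dn\delta^2$.

For each factor and each $1\le\ell\le L$, use the dictionary
$$\{u-u':u\in\mathcal N_\ell,\ u'\in\mathcal N_{\ell-1},\ \|u-u'\|_\infty\le3\delta_\ell\}.$$
By telescoping, for each $L$ some $\mathcal G_a$ contains an energy that approximates every true factor to within $\delta_L$. Proposition 3 and Lemma B.1 give
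$$d^{-1}\,\mathbb E\,\mathsf R_{KL}\lesssim\delta^2+(\lambda\delta_L^2\wedge\delta_L)+n^{-1/2}\sum_{\ell=1}^L\delta_\ell^{1-1/(2\alpha)}.$$

Note that $n^{-1/2}\delta^{1-1/(2\alpha)}=\delta^2$. If $\alpha\ge1/2$, take $L$ maximal. The bound is then $O(\delta^2)$ for $\alpha>1/2$ and $O(\delta^2\log n)$ for $\alpha=1/2$.

If $\alpha<1/2$, choose $L$ with $\delta_L\asymp\epsilon_*$. The last summand dominates the sum, and (4) gives $O(\delta^2+\psi_n)$. ∎

### B.3 Upper bound in Theorem 4

Put $k=d^\star-1$ and $\alpha=\beta/k$. Choose an integer $L_0\ge1$ with $2^{L_0}\asymp n^{1/(2\beta+d^\star)}$, and set $\delta=2^{-\beta L_0}$. Then
$$2^{L_0d^\star}\asymp n\delta^2,\qquad 2^{L_0(k+1-2\beta)/2}\asymp\sqrt n\,\delta^2.$$

**Step 1. Approximating a factor.** Consider a factor $g(x_S,y_J)$. Let $\Pi_\ell$ be the $L_2$ projection, in $x_S$, onto piecewise polynomials of degree at most $\lceil\beta\rceil$ on dyadic cubes of side $2^{-\ell}$. Let $Q_b$ be the analogous projection in $y_J$.

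These operators commute and are uniformly bounded in sup norm. Taylor's theorem gives $\|(I-\Pi_\ell)g\|_\infty\lesssim2^{-\beta\ell}$ and $\|(I-Q_b)g\|_\infty\lesssim2^{-\beta b}$.

For integers $L\ge L_0$ and $0\le b_\ell\le L_0$, chosen in Step 3, define
$$\tilde g=Q_{L_0}\Pi_{L_0}g+\sum_{\ell=L_0+1}^LQ_{b_\ell}(\Pi_\ell-\Pi_{\ell-1})g.$$
Then
$$g-\tilde g=(I-Q_{L_0})\Pi_{L_0}g+\sum_{\ell=L_0+1}^L(I-Q_{b_\ell})(\Pi_\ell-\Pi_{\ell-1})g+(I-\Pi_L)g,$$
so $\|g-\tilde g\|_\infty\lesssim\delta$.

Let $\pi$ be the true conditional density of $Y_J$ given $X$ and $Y_{J^c}$. It is the normalized exponential of at most $\Delta d^\star$ factors, so it is $(\beta,C)$-smooth. Because $I-Q_b$ is an orthogonal projection,
$$\Big|\int\{(I-Q_b)v\}\,\pi\Big|=\Big|\int\{(I-Q_b)v\}\{(I-Q_b)\pi\}\Big|\lesssim2^{-\beta b}\|(I-Q_b)v\|_\infty.$$
The conditional mean of $g-\tilde g$ is therefore $O(e)$, where
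$$e=\delta^2+\sum_{\ell=L_0+1}^L2^{-\beta(\ell+b_\ell)}+2^{-\beta L}.$$

**Step 2. The dictionaries.** An index $a$ specifies $L$, from a range of $O(\log n)$ values, and the coordinate sets of $m\le\Delta d$ factors. It also specifies, for each factor, an element $\bar g$ of a $\delta$-net of the smooth functions. The base energy is the sum of the functions $Q_{L_0}\Pi_{L_0}\bar g$. Again $\log|\mathcal A|\lesssim dn\delta^2$.

A piecewise polynomial of bounded degree on $M$ cells, with sup norm at most $b$, has coefficients bounded by $Cb$ in the rescaled monomial basis. It lies in the convex hull of the functions whose coefficients are all $\pm Cb$. These form a dictionary with bound $O(b)$ and log-size $O(M)$.

Use one such dictionary for $Q_{L_0}\Pi_{L_0}(g-\bar g)$, and one for each summand in $\tilde g$. The $\ell$th summand has sup norm $O(2^{-\beta\ell})$. It has $2^{\ell|S|+b_\ell|J|}\le2^{\ell k+b_\ell}$ cells, since $|J|\ge1$ and $b_\ell\le\ell$. Hence
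$$W_a\lesssim d(\sqrt n\,\delta^2+\Sigma),\qquad \Sigma=\sum_{\ell=L_0+1}^L2^{\{\ell(k-2\beta)+b_\ell\}/2}.$$
For a suitable $a$, the sum of the approximants $\tilde g$ belongs to $\mathcal G_a$. Proposition 3 and Lemma B.1 give
$$d^{-1}\,\mathbb E\,\mathsf R_{KL}\lesssim\delta^2+(\lambda e^2\wedge e)+\Sigma/\sqrt n.\tag{5}$$

**Step 3. Choosing the resolutions.**

*Case $k>2\beta+1$.* Fix $\kappa\in(1,k-2\beta)$ and put $b_\ell=L_0\wedge\lceil\kappa(L-\ell)\rceil$. Let $L$ be the least integer at least $L_0$ with $2^{-\beta L}\le\epsilon_*$.

Since $\kappa>1$, summing geometric series gives $e\lesssim\delta^2+\epsilon_*$. Since $\kappa<k-2\beta$, the sum $\Sigma$ is either empty or $O(2^{L(k-2\beta)/2})=O(\epsilon_*^{1-1/(2\alpha)})$. By (4), the bound (5) is $O(\delta^2+\psi_n(\alpha,\lambda))$.

*Case $k<2\beta+1$.* Fix $\kappa$ with $(k-2\beta)\vee0<\kappa<1$. Take $L=2L_0$ and $b_\ell=\lceil L_0-\kappa(\ell-L_0)\rceil$. The summands in both $e$ and $\Sigma$ decay geometrically in $\ell-L_0$. So $e\lesssim\delta^2$ and $\Sigma\lesssim\sqrt n\,\delta^2$, and (5) is $O(\delta^2)$.

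*Case $k=2\beta+1$.* Use the preceding choice with $\kappa=1$. Each sum has $L_0$ terms of equal order, so (5) is $O(\delta^2\log n)$. ∎

### B.4 Lower bounds in Theorems 4 and 5

We use the following form of Assouad's method. Throughout, $\mu$ is uniform.

**Lemma B.2.** Let $\{p_\omega\}$ be conditional densities indexed by a cube of signs. Assume:

1. $n\,\mathsf R_{KL}(p_\omega,p_{\omega'})\le1/2$ whenever $\omega$ and $\omega'$ differ in one sign.
2. There are functions $a_j\ge0$ with $\sum_ja_j\le\Lambda$ and $\int\sum_ja_j\,d\mu\gtrsim\Lambda$, such that
$$\int\sqrt{p_\omega(\cdot|x)\,p_{\omega'}(\cdot|x)}\le\exp\Big\{-\sum_{j:\,\omega_j\ne\omega_j'}a_j(x)\Big\}.$$

Consider $M$ response blocks that are independent given $X$, each from this family with its own signs. Under the uniform prior, every estimator satisfies
$$\mathbb E\,\mathsf R_H\gtrsim1\wedge M\Lambda,\qquad\mathbb E\,\mathsf R_{KL}\gtrsim M(1\wedge\Lambda).$$

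*Proof.* First let $M=1$, and draw $\omega'$ from the posterior. By assumption 1 and Pinsker's inequality, no test recovers a sign with error below $1/4$. Hence $\mathbb P(\omega_j'\ne\omega_j)\ge1/4$.

Let $S\in[0,\Lambda]$ be the sum in the exponent in assumption 2. By concavity,
$$H^2(p_\omega,p_{\omega'})\ge2(1-e^{-S})\ge2S(1-e^{-\Lambda})/\Lambda.$$
Thus $\mathbb E\,\mathsf R_H(p_\omega,p_{\omega'})\gtrsim1\wedge\Lambda$. The pairs $(\omega,\hat p)$ and $(\omega',\hat p)$ have the same law, so this expectation is at most $4\,\mathbb E\,\mathsf R_H(p_\omega,\hat p)$.

The $M$-block family satisfies both assumptions with $M\Lambda$ in place of $\Lambda$. This proves the Hellinger bound.

For Kullback–Leibler loss, the Bayes estimator is the posterior predictive density, which factorizes over blocks. Its risk is $M$ times the one-block Bayes risk, and $\mathrm{KL}\ge H^2$. ∎

**Step 1. Strongly dependent blocks.** For each perfect square $s$, the Margulis–Gabber–Galil graph is an $8$-regular multigraph on $s$ vertices with second eigenvalue at most $5\sqrt2$ (Hoory et al., 2006, Theorem 8.2). Hence
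$$\sum_{i\sim j}(v_i-v_j)^2\ge\tfrac12\sum_i(v_i-T)^2,\qquad T=s^{-1}\sum_iv_i.$$
Put $v_i=2y_i-1$, and let $q$ be the density with energy
$$\Phi=10\sum_iv_i^2-20\sum_{i\sim j}(v_i-v_j)^2\le10\,sT^2.$$

On $\{|T|\le1/2\}$ we have $\Phi\le2.5s$. On $\{v\in[0.9,1]^s\}$, which has reference mass $20^{-s}$, we have $\Phi\ge7.3s$. The $q$-probability of $|T|\le1/2$ is therefore at most $(20e^{-4.8})^s\le1/2$. By symmetry $T$ has mean zero, so $\operatorname{Var}_qT\ge1/8$.

Let $q_\theta\propto qe^{\theta T}$. For $|\theta|\le1$ we have $q_\theta\ge e^{-2}q$. So the log-normalizer has second derivative in $[e^{-2}/8,1]$. For $|\theta|,|\theta'|\le1$, it follows that
$$\mathrm{KL}(q_\theta\|q_{\theta'})\le(\theta-\theta')^2/2,\qquad\int\sqrt{q_\theta q_{\theta'}}\le e^{-c(\theta-\theta')^2}.\tag{6}$$

**Step 2. A shared perturbation.** For Theorem 4, take $k=d^\star-1$. For Theorem 5, take $(\beta,k)\in\mathcal O$ attaining $\alpha^\star$. Put $\alpha=\beta/k$. For $1\le s\le n^\alpha$, define
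$$1/h=\lceil(s^2n)^{1/(2\beta+k)}\rceil,\qquad\tau=sh^\beta/2.$$
Then $\tau\le1$, $n\tau^2h^k\le1/4$ and $\tau^2\asymp s\,\psi_n(\alpha,s)$.

Fix a nonzero smooth function $\varphi$ supported inside the unit cube, with $|\varphi|\le1$. Let $\varphi_b$ be its rescaled copies on the cubes of side $h$ in $[0,1]^k$. Set
$$\theta_\omega(x)=\tau\sum_b\omega_b\varphi_b(x),\qquad p_\omega(\cdot|x)=q_{\theta_\omega(x)}.$$
By (6), Lemma B.2 applies with $a_b=c\tau^2\varphi_b^2$ and $\Lambda\asymp\tau^2$.

Suppose also that $s$ is a square with $s\le\lambda$. Use $M=\lfloor d/s\rfloor$ blocks, and let the remaining coordinates be independent and uniform. We check membership in the classes.

- The factors are the terms of $\Phi$ and the functions $s^{-1}\theta_\omega(x)v_i$. Each response coordinate enters at most $10$ of them.
- The function $s^{-1}\theta_\omega$ has bounded Hölder norm. So every factor is smooth in at most $k+1$ variables, as Theorem 4 requires.
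- After a smooth cutoff of the polynomials outside the relevant range, every factor is a composition of height at most $2$, as Theorem 5 requires.
- The bounded-differences inequality over independent blocks gives Condition 2 with constant $s/8\le\lambda$.

Lemma B.2 now yields
$$\mathfrak M_{KL}\gtrsim d\,\psi_n(\alpha,s),\qquad\mathfrak M_H\gtrsim1\wedge d\,\psi_n(\alpha,s).$$
Taking $s$ to be the largest square at most $\lambda\wedge n^\alpha$ gives the second term of $r_n$ in both theorems. Taking $s=1$ gives the first term in Theorem 5.

**Step 3. The first term in Theorem 4.** Use $d$ blocks of one coordinate each. Take a nonzero smooth bump $\varphi(x_1,\dots,x_k,y)$ with $|\varphi|\le1/2$ and $\int\varphi\,dy=0$ for every $x$. With $1/h=\lceil(4n)^{1/(2\beta+d^\star)}\rceil$, put
$$p_\omega=1+h^\beta\sum_b\omega_b\varphi_b.$$
The functions $\log p_\omega$ have bounded Hölder norm. Changing one sign gives $n\,\mathsf R_{KL}\le2nh^{2\beta+d^\star}\le1/2$. Assumption 2 of Lemma B.2 holds with $a_b(x)=ch^{2\beta}\int\varphi_b^2\,dy$ and $\Lambda\asymp h^{2\beta}$. The lemma with $M=d$ completes the proof. ∎

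### B.5 Proof of Corollary 6

Put $\alpha=\beta/k<1/2$.

**Upper bounds.** For a ferromagnet with arbitrary external fields,
$$0\le\operatorname{Cov}(Y_i,Y_j)\le\langle Y_iY_j\rangle_0,$$
where $\langle\cdot\rangle_0$ denotes expectation at zero field. The first inequality is the FKG inequality. The second is due to Ding, Song and Sun (2023).

So $\operatorname{Var}(\sum_iu_iY_i)\le\chi d\,\|u\|_\infty^2$ under every field. By Taylor's theorem, changing each field by at most $e$ costs divergence $O(d(\chi e^2\wedge e))$.

Repeat Section B.2 with nets for the fields and the known coupling included in the base energy. Use the bound just obtained in place of Lemma B.1. This gives $\mathfrak M_H\lesssim1\wedge d\,\psi_n(\alpha,\chi)$, which is the claimed upper bound in both cases.

**Lower bound when $\chi\gtrsim d$.** Let $q$ be the zero-field law and $T=d^{-1}\sum_iy_i$. Then $\operatorname{Var}_qT\gtrsim1$, so (6) holds. Take $\theta_\omega$ from Step 2 of Section B.4 with $s=d\wedge n^\alpha$, and set every $g_i=\theta_\omega/d$. Lemma B.2 with $M=1$ gives
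$$\mathfrak M_H\gtrsim\tau^2\asymp1\wedge d^{\frac{2}{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}}.$$

**Lower bound when $\chi\lesssim1$.** Choose an independent set $I$ of at least $d/(\Delta+1)$ vertices. Take $s=1$. Give each $i\in I$ a field $\theta_{\omega^i}$ with its own signs, and set the other fields to zero. Assumption 1 of Lemma B.2 holds because $|y_i|\le1$.

Given the spins outside $I$, those in $I$ are independent with bounded log-odds. By the Cauchy–Schwarz inequality, the affinity $\int\sqrt{pp'}$ of two joint laws is at most the largest affinity of their conditional laws. So assumption 2 holds with $a_{i,b}=c\tau^2\varphi_b^2$ and $\Lambda\asymp d\tau^2$. Lemma B.2 with $M=1$ gives $\mathfrak M_H\gtrsim1\wedge d\,n^{-2\alpha/(2\alpha+1)}$. ∎
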